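\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Stabilization of the equal-speed Bresse system\\ by short internal dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noun and Wehbe \cite{NW} showed that a friction acting on the shear angle, on any subinterval, stabilizes the Bresse system exponentially when the three waves have the same speed $c$. We determine how the decay rate depends on the length $\eps$ of this subinterval. For a clamped beam, no friction, however strong, gives a rate larger than $(1+O(\eps^2))\,c\kappa l^2\eps^4/(128\,bL)$. Outside countable sets of beam lengths and damper positions, this constant is optimal, and it is approached by three thin layers of friction. With Dirichlet--Neumann--Neumann conditions, on the other hand, one suitably placed damper gives a rate independent of $\eps$, for all but countably many beam lengths. For a clamped beam carrying $d\ge2$ dampers of fixed profile and total friction, the rate is $\eps^{2/(d-1)+o(1)}$, for all but countably many lengths and almost all positions.

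\medskip\noindent{\bf R\'esum\'e.}
Pour une poutre de Bresse encastr\'ee, \`a vitesses \'egales, un frottement port\'e par un intervalle de longueur $\eps$ donne au mieux un taux d'ordre $\eps^4$. Nous calculons la constante optimale, pour des longueurs et des positions g\'en\'eriques. Sous les conditions de Dirichlet--Neumann--Neumann et pour une longueur g\'en\'erique, un amortisseur bien plac\'e donne un taux ind\'ependant de $\eps$.
\end{abstract}

\bigskip\noindent{\bf\large I- Abridged version}

\section{Introduction}

This note concerns the rate at which a short internal damper removes the energy of a circular elastic beam. The motion is governed by the Bresse system on $(0,L)\times(0,\infty)$,
\begin{align}
\rho_1\varphi_{tt}-\kappa(\varphi_x+\psi+l\omega)_x-\kappa_0l(\omega_x-l\varphi)&=0,\label{b1}\\
\rho_2\psi_{tt}-b\psi_{xx}+\kappa(\varphi_x+\psi+l\omega)+a(x)\psi_t&=0,\label{b2}\\
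\rho_1\omega_{tt}-\kappa_0(\omega_x-l\varphi)_x+\kappa l(\varphi_x+\psi+l\omega)&=0,\label{b3}
\end{align}
with either Dirichlet--Neumann--Neumann or clamped ends:
\begin{align}
\varphi=\psi_x=\omega_x&=0\qquad\text{at }x=0,L,\label{dnn}\\
\varphi=\psi=\omega&=0\qquad\text{at }x=0,L.\label{ddd}
\end{align}
The unknowns are the transverse displacement $\varphi$, the shear angle $\psi$ and the longitudinal displacement $\omega$. All constants are positive, $l$ is the curvature, and $a\in L^\infty(0,L)$ is nonnegative. Throughout we assume that the wave speeds are equal: $\kappa=\kappa_0$ and $\rho_1/\rho_2=\kappa/b$.

Under this assumption, exponential stability was obtained for constant $a$ by Alabau-Boussouira, Mu\~noz Rivera and Almeida J\'unior \cite{AMA}. Noun and Wehbe \cite{NW} extended it, for both \eqref{dnn} and \eqref{ddd}, to any $a$ with a positive lower bound on some interval. Related work treats other dissipation laws, the necessity of equal speeds, and polynomial rates for unequal speeds; see \cite{WY,FM,AB,dL}. These results identify the type of decay. To our knowledge, the size of the exponential rate produced by a short damper has not been studied. For a single string, by contrast, much is known about the best rate \cite{CZ,CC}, the design of the damping region \cite{HH}, shrinking controls \cite{FP}, and the arithmetic conditions on the position of a point damper \cite{AHT}.

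We therefore ask for the best rate that a friction confined to an interval of length $\eps$ can give. The answer separates the two boundary conditions, which behave alike in the exponential stability theorem of \cite{NW}. For generic $L$, it is of order $\eps^4$ for \eqref{ddd}, and it stays bounded below for \eqref{dnn}.

The mechanism is as follows. The three components of a short wave rotate into each other as it travels. A wave which is longitudinal at the damper acquires there a transverse component of size $\eps$ and a shear angle of size $\eps^2$. A clamped end reverses the rotation, so the wave is longitudinal again at each passage. The conditions \eqref{dnn} let the rotation continue.

\section{Energy decay rate}

After changing the unit of time and dividing the equations by $b$, we may assume
\[
\rho_2=b=1,\qquad \rho_1=\kappa_0=\kappa .
\]
To return to general units, replace $\kappa$ by $\kappa/b$ and $a$ by $a/\sqrt{\rho_2b}$, and multiply all rates by the wave speed $\sqrt{\kappa/\rho_1}$.

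Let $\Gamma_1(a)$, for \eqref{dnn}, and $\Gamma_2(a)$, for \eqref{ddd}, be the supremum of the numbers $\gamma$ such that the energy of all solutions satisfies $E(t)\le C_\gamma e^{-\gamma t}E(0)$. The parameters $\kappa$ and $l$ are fixed and arbitrary. The exceptional sets of lengths below depend on them, and the exceptional sets of positions also depend on $L$.

We begin with the clamped beam. No restriction is placed on the size of the friction.

\begin{theorem}[Best rate of one damper]\label{T1}
{\rm(i)} There are $C,\eps_0>0$, depending only on $\kappa$ and $l$, such that for every $L$ and every $a$ supported in an interval of length $\eps\le\eps_0$,
\[
\Gamma_2(a)\le\frac{\kappa l^2}{128\,L}\,\eps^4\,(1+C\eps^2).
\]
{\rm(ii)} For all $L$ outside a countable set and all $x_0\in[0,L)$ outside a countable set,
\[
\lim_{\eps\to0}\ \eps^{-4}\sup\big\{\Gamma_2(a):\ \operatorname{supp}a\subset[x_0,x_0+\eps]\big\}=\frac{\kappa l^2}{128\,L}.
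\]
\end{theorem}

Next we give the rate for each shape of damper. A \emph{profile} is a nonzero, nonnegative $g\in L^\infty(0,1)$, extended by zero. Put
\[
g_\eps(x)=\frac1\eps\, g\Big(\frac x\eps\Big),\qquad
J(g)=\min\Big\{\int_0^1gF^2\,ds:\ F'+\tfrac12gF=s+p\ \text{ for some }p\in\R\Big\}.
\]

\begin{theorem}[Rate of a given profile]\label{T2}
Let $L$ and $x_0$ be as in Theorem \ref{T1}(ii), and let $g$ be a profile. Then, as $\eps\to0$, uniformly in $\theta\in(0,1]$,
\[
\Gamma_2\big(\theta g_\eps(\cdot-x_0)\big)=(1+o(1))\,\frac{\kappa l^2}{4L}\,J(\theta g)\,\eps^4 .
\]
In particular, for fixed $a_0>0$,
\[
\Gamma_2\big(a_0\mathbf 1_{[x_0,x_0+\eps]}\big)\sim\frac{a_0\kappa l^2}{2880\,L}\,\eps^5 .
\]
\end{theorem}

The constant of Theorem \ref{T1} is approached by profiles made of three thin, strong layers, placed at the two ends and at the midpoint of the damper. Under the other boundary conditions, the beam behaves like a single string.

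\begin{theorem}[Dirichlet--Neumann--Neumann ends]\label{T3}
For all $L$ outside a countable set and all $M>0$, there are $c,C>0$ with the following property. If $\int_0^La\le M$ and
\[
\mu(a)=\inf_{m\in\Z}\int_0^La(x)\cos^2\frac{m\pi x}L\,dx,
\]
then
\[
E(t)\le e^{\pi-c\mu(a)t}E(0)\quad(t\ge0),\qquad \min\{\Gamma_1(a),1\}\le C\mu(a).
\]
For a profile $g$ and $x_0\in[0,L)$, the rate $\Gamma_1(g_\eps(\cdot-x_0))$ stays bounded away from zero as $\eps\to0$ if and only if $x_0/L$ is a fraction with odd denominator. For every $x_0$, it is bounded below by a positive multiple of $\eps^2$.
\end{theorem}

Finally, we return to the clamped beam and add more dampers.

\begin{theorem}[Several dampers]\label{T4}
Let $L$ be as in Theorem \ref{T1}(ii), let $g$ be a profile and let $d\ge2$. For almost every $(x_1,\dots,x_d)\in(0,L)^d$,
\[
\Gamma_2\Big(\sum_{j=1}^dg_\eps(\cdot-x_j)\Big)=\eps^{\frac2{d-1}+o(1)}\qquad\text{as }\eps\to0 .
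\]
\end{theorem}

In Theorem \ref{T4} the positions and the profile are fixed; we do not optimize over them.

\bigskip\noindent{\bf\large II- Detailed version}

\section{Setting of the problem}

Set $\sigma=\sqrt\kappa/2$, $\nu=\sqrt{\sigma^2+l^2}$, $k_m=m\pi/L$, and
\[
u=\begin{pmatrix}\sqrt\kappa\,\varphi\\ \psi\\ \sqrt\kappa\,\omega\end{pmatrix},\qquad
K=\begin{pmatrix}0&2\sigma&l\\0&0&0\\-l&0&0\end{pmatrix},\qquad P=\operatorname{diag}(0,1,0).
\]
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(0,L)$ and $L^1(0,L)$. In terms of the velocity $v=u_t$ and the strain $r=u_x+Ku$, the energy is $E=\frac12(\|v\|^2+\|r\|^2)$. The system reads $U_t=\A_jU$, with $j=1$ for \eqref{dnn} and $j=2$ for \eqref{ddd}, where
\[
U=(v,r),\qquad \A_jU=(r'-K^Tr-aPv,\ v'+Kv).
\]
The energy spaces and the domains are
\begin{align*}
\HH_1&=(L^2)^6, & D(\A_1)&=\{U\in(H^1)^6:\ v_1=r_2=r_3=0\text{ at }0,L\},\\
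\HH_2&=(L^2)^3\times\{u'+Ku:\ u\in(H_0^1)^3\}, & D(\A_2)&=\{U\in\HH_2\cap(H^1)^6:\ v=0\text{ at }0,L\}.
\end{align*}
For $j=1$ we assume $lL\notin\pi\Z$. Then $u\mapsto u'+Ku$ maps $H^1_0\times H^1\times H^1$ onto $(L^2)^3$, and its kernel consists of the rigid rotations. We do not require $\psi$ and $\omega$ to have mean zero, since a nonconstant $a$ does not preserve this property. For $j=2$, Gronwall's lemma shows that $\|u'+Ku\|$ is an equivalent norm on $(H_0^1)^3$.

The undamped operator $\A_j^0$ is skew-adjoint with compact resolvent. Hence $\A_j$ has compact resolvent and generates a contraction semigroup, and
\begin{equation}\label{diss}
\re(\A_jU,U)=-\int_0^La|v_2|^2 .
\end{equation}
We shall use two results on a semigroup $e^{t\A}$ in a Hilbert space. By Huang \cite{H} and Pr\"uss \cite{P}, its growth bound is the infimum of the $s$ such that $(z-\A)^{-1}$ exists and is bounded on $\re z>s$. By Wei \cite[Theorem 1.3]{W}, a contraction semigroup satisfies
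\begin{equation}\label{wei}
\|e^{t\A}\|\le e^{\pi/2-t\Psi(\A)},\qquad \Psi(\A)=\inf\{\|(i\lambda-\A)U\|:\ \lambda\in\R,\ U\in D(\A),\ \|U\|=1\}.
\end{equation}

For the clamped beam we pass to a rotating frame. Let
\[
\Omega=\frac{K-K^T}2=\begin{pmatrix}0&\sigma&l\\-\sigma&0&0\\-l&0&0\end{pmatrix},\qquad
V_0=K^TK+\Omega^2=\begin{pmatrix}-\sigma^2&0&0\\0&3\sigma^2&\sigma l\\0&\sigma l&0\end{pmatrix},
\]
and $V(x)=e^{x\Omega}V_0e^{-x\Omega}$. Denote by $\mathbf e(x)$ and $\mathbf n(x)$ the second and third columns of $e^{x\Omega}$. Their entries are combinations of $1$, $\cos\nu x$ and $\sin\nu x$. The frame $(\mathbf e,\mathbf e'/\sigma,\mathbf n)$ is orthonormal, and
\begin{equation}\label{frame}
\mathbf e''=-\sigma^2\mathbf e-\sigma l\,\mathbf n,\qquad \mathbf n'=(l/\sigma)\,\mathbf e'.
\end{equation}
In particular, the values of $\mathbf e$ on any interval span $\R^3$. Since $(\partial_x-K^T)(\partial_x+K)=(\partial_x+\Omega)^2-V_0$, the function $y=e^{x\Omega}u$ satisfies
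\begin{equation}\label{rot}
y_{tt}-y_{xx}+Vy+a\,(\mathbf e\cdot y_t)\,\mathbf e=0,\qquad y|_{x=0,L}=0,\qquad \psi=\mathbf e\cdot y .
\end{equation}

\section{Stability of the clamped system with one damper}

Let $N$ be the matrix $Y(0)\mapsto Y(L)$ associated with the equation
\begin{equation}\label{pol}
Y'=-\tfrac12a\,(\mathbf e\cdot Y)\,\mathbf e .
\end{equation}
Every solution satisfies
\begin{equation}\label{loss}
|Y(0)|^2-|Y(L)|^2=\int_0^La\,|\mathbf e\cdot Y|^2 .
\end{equation}
The first lemma is of a known type; see \cite{NRL,CZ}, and \cite{Kl} for matrix-valued damping. We prove it because $a$ is only measurable.

\begin{lemma}\label{Lspec}
We have $\Gamma_2(a)=\inf\{-2\re z:\ z\text{ is an eigenvalue of }\A_2\}\le-L^{-1}\log\|N\|^2$.
\end{lemma}

\begin{proof}
The eigenvalue equation is
\begin{equation}\label{eig}
y''=z^2y+Vy+z\,a\,(\mathbf e\cdot y)\,\mathbf e .
\end{equation}
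For $z\neq0$ put $Y_\pm=\frac12e^{\mp zx}(y\pm y'/z)$. Then
\begin{equation}\label{amp}
y=e^{zx}Y_++e^{-zx}Y_-,\qquad Y_\pm'=\pm\tfrac12e^{\mp zx}\big(a\,(\mathbf e\cdot y)\,\mathbf e+z^{-1}Vy\big).
\end{equation}
Let $\Phi(z)$ be the value at $L$ of the matrix solution $y$ with $Y_\pm(0)=\pm I$. The nonzero eigenvalues are the zeros of $\det\Phi$.

Take $z=\zeta+2\pi im/L$, with $\zeta$ in a compact set and $|m|\to\infty$. The $Y_\pm$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and the Riemann--Lebesgue lemma, the terms of \eqref{amp} which couple $Y_+$ and $Y_-$ disappear in the limit. The limit of $Y_-$ solves \eqref{pol}, and that of $Y_+$ solves the adjoint equation. Thus, locally uniformly in $\zeta$,
\[
\Phi(\zeta+2\pi im/L)\longrightarrow e^{\zeta L}(N^T)^{-1}-e^{-\zeta L}N .
\]
The limit is singular exactly when $e^{2\zeta L}$ is an eigenvalue of $N^TN$. By Hurwitz's theorem, the supremum $s_0$ of the real parts of the eigenvalues satisfies $e^{2s_0L}\ge\|N\|^2$.

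It also follows that, for $\eta>0$, the matrix $\Phi(z)^{-1}$ is bounded when $s_0+\eta\le\re z\le1$ and $|z|$ is large. Consider there the resolvent equation with data $(f_0,f_1)\in(H_0^1)^3\times(L^2)^3$. In terms of $w=zy-f_0$, it reads
\[
w'=zy'-f_0',\qquad y''=zw+a(\mathbf e\cdot w)\mathbf e+z^{-1}V(w+f_0)-f_1,\qquad w(0)=w(L)=0 .
\]
By \eqref{amp}, this system for $(w,y')$ has bounded transfer matrices. Variation of constants and the bound on $\Phi^{-1}$ therefore bound the resolvent. On the rest of the half-plane $\re z\ge s_0+\eta$, the resolvent is bounded by continuity and dissipativity. By the Huang--Pr\"uss theorem, the growth bound is $s_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}(i)]
Let $a$ be supported in $I=[x_0,x_0+\eps]$, with $\eps$ small. All integrals below are over $I$. Choose a real unit vector $q$ orthogonal to $\mathbf e(x_0)$ and $\mathbf e(x_0+\eps)$. The function $f_0=\mathbf e\cdot q$ is then a multiple of
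\[
\cos\nu(x-x_0-\eps/2)-\cos(\nu\eps/2).
\]
Hence the positive and negative parts of $f_0'$ both have integral $\Delta=\max_I|f_0|$. By \eqref{frame}, $\Delta\le\frac{\eps^2}8\max_I|f_0''|\le\frac{\eps^2}8(\sigma^2\Delta+\sigma l)$, so
\[
\Delta\le\tfrac18\sigma l\eps^2(1+C\eps^2).
\]

Let $Y$ solve \eqref{pol} with $Y(0)=q$, and put $f=\mathbf e\cdot Y$ and $h=\mathbf e'\cdot Y$. Then
\[
f'+\tfrac12af=h,\qquad f(x_0)=0 .
\]
This gives $|f|'+\frac12a|f|\le|h|$, and so $\frac12\int a|f|\le\int|h|$, whatever the size of $a$. For $x,t\in I$ we have $|\mathbf e'(x)\cdot\mathbf e(t)|=|\mathbf e'(x)\cdot(\mathbf e(t)-\mathbf e(x))|\le\sigma^2\eps$. Therefore
\[
|h(x)-f_0'(x)|=\frac12\Big|\int_{x_0}^xa(t)f(t)\,\mathbf e'(x)\cdot\mathbf e(t)\,dt\Big|\le\sigma^2\eps\int|h| .
\]
After integration over $I$, this shows that the positive and negative parts of $h$ satisfy $\int h^\pm\le\Delta(1+C\eps^2)$. Now, by \eqref{loss},
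\begin{align*}
1-|Nq|^2&=\int af^2=2\int hf-f(x_0+\eps)^2\\
&\le2\iint_{t<x}h(x)h(t)\exp\Big(-\frac12\int_t^xa\Big)\,dt\,dx
\le\Big(\int h^+\Big)^2+\Big(\int h^-\Big)^2 .
\end{align*}
Thus $1-\|N\|^2\le\frac1{32}\sigma^2l^2\eps^4(1+C\eps^2)$. Since $\sigma^2=\kappa/4$, Lemma \ref{Lspec} gives the result.
\end{proof}

For Theorem \ref{T2} we need several lemmas. For $\theta\in[-1,1]$, set
\[
J_\theta=\min\Big\{\int_0^1g|F|^2:\ F'+\tfrac\theta2gF=s+p\ \text{ for some }p\in\C\Big\}.
\]
Taking real parts shows that the minimizer is real. Hence $J(\theta g)=\theta J_\theta$ for $\theta>0$.

\begin{lemma}\label{LJ}
The minimizer is unique and depends continuously on $\theta$. Moreover $J_\theta=J_{-\theta}>0$.
\end{lemma}

\begin{proof}
The integral is a quadratic polynomial in $(F(0),p)$ whose coefficients are continuous in $\theta$. Suppose that $F'+\frac\theta2gF$ is a polynomial and $\int g|F|^2=0$. Then $gF=0$, so $F$ is a polynomial vanishing on a set of positive measure, and $F=0$. This shows both that the quadratic part is positive definite and that $J_\theta>0$.

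Let $F$ be the minimizer for some $\theta\ne0$, and put $\alpha=\theta g/2$ and $\xi(s)=\int_0^s\alpha$. Varying $F(0)$ gives $\int_0^1\alpha Fe^{-\xi}=0$. Hence $w(s)=-e^{\xi(s)}\int_0^s\alpha Fe^{-\xi}$ vanishes at $0$ and $1$, and $w'=\alpha(w-F)$. The function $G=F-2w$ satisfies
\[
G'-\alpha G=s+p,\qquad \int_0^1\alpha(F^2-G^2)=-4\int_0^1ww'=0 .
\]
So $J_{-\theta}\le J_\theta$, and equality follows by changing the sign of $\theta$.
\end{proof}

We now describe the exceptional sets. Put $W=\int_0^LV(x)\,dx$. An \emph{undamped mode} is a Dirichlet eigenfunction $y$ of $-\partial_x^2+V$, and its shear angle is $\psi=\mathbf e\cdot y$.
\begin{itemize}
\item The length $L$ is \emph{admissible} if $W$ has simple eigenvalues and every eigenspace of undamped modes has dimension at most two.
\item The point $x_0$ is \emph{admissible} if no eigenvector of $W$ is orthogonal to $\mathbf e(x_0)$ and no undamped mode has $\psi(x_0)=\psi'(x_0)=0$.
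\end{itemize}

\begin{lemma}\label{Lgen}
All but countably many lengths are admissible. For such a length, $y\mapsto\psi$ is injective on each eigenspace, and all but countably many points are admissible.
\end{lemma}

\begin{proof}
The matrix $e^{x\Omega}$ is a rotation of angle $\nu x$ about $q_0=(0,l,-\sigma)$. The vector $V_0q_0=(0,2\sigma^2l,\sigma l^2)$ is not parallel to $q_0$. When $\nu L=\pi$, the matrix $W$ is an integral over a half-turn. In the decomposition $q_0^\perp\oplus\R q_0$, its $2\times2$ diagonal block is then scalar and its off-diagonal block is nonzero. Such a symmetric matrix has simple eigenvalues. So the discriminant of the characteristic polynomial of $W$ is a nonzero analytic function of $L$.

Rescaled to $(0,1)$, the undamped operator becomes $-\partial_x^2+L^2V(Lx)$. This is a self-adjoint analytic family with fixed domain and compact resolvent. Its eigenvalues, counted with multiplicity, therefore form analytic branches on $L\in\R$ \cite[Theorem VII.3.9]{Ka}. Near $L=0$ the branches are $m^2\pi^2+L^2v_i+O(L^3)$, where $v_1,v_2,v_3$ are the eigenvalues of $V_0$. Since $V_0$ is not scalar, no three branches coincide identically. This proves the first assertion.

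Let $y$ be an undamped mode, with eigenvalue $\lambda^2>0$, and suppose that $\psi\equiv0$. Equation \eqref{b2} gives $r_1=0$. The other two equations become $-\lambda^2u_1=lr_3$ and $-\lambda^2u_3=r_3'$. Then $0=r_1=u_1'+lu_3=-2lr_3'/\lambda^2$. So $u_3=0$ and $u_1$ is constant, hence zero. This is a contradiction, and injectivity follows.

An inadmissible point is thus a zero of one of countably many nonzero analytic functions. These are $\mathbf e\cdot p$ for an eigenvector $p$ of $W$, the shear angle of a simple mode, and the Wronskian of two independent shear angles belonging to a double eigenvalue.
\end{proof}

Consider now a sequence of dampings $a$ with $\|a\|_1$ bounded, and a sequence of eigenvalues
\[
z=-\gamma/2+i\lambda,\qquad \lambda\ge0,\qquad\gamma\to0,
\]
of the corresponding operators $\A_2$. Let $y$ be an eigenfunction with $\|y\|=1$, and let $\psi=\mathbf e\cdot y$. We omit the index and pass to subsequences freely. The constants $c,C>0$ do not depend on the index.

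With $Q=\|u'+Ku\|^2\ge c$, the eigenvalue equation gives
\[
z^2+z\int_0^La|\psi|^2+Q=0 .
\]
Since $\int a|\psi|^2\le CQ$, a real root satisfies $|z|\ge1/C$. So $z$ is eventually nonreal, $|z|^2=Q$, and
\begin{equation}\label{basic}
\gamma=\int_0^La|\psi|^2,\qquad\lambda\ge c,\qquad|y(x)|+|y'(x)|/\lambda\le C .
\end{equation}
For the last bound, note that the $Y_\pm$ are bounded in $L^2$ and solve the system \eqref{amp}, whose coefficients are bounded in $L^1$. Equation \eqref{eig} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{res}
\|y''+\lambda^2y-Vy\|_1\le C\lambda\sqrt\gamma .
\end{equation}

\begin{lemma}\label{Lshape}
If $\lambda$ is bounded, a subsequence of $y$ converges in $C^1$ to an undamped mode. If $\lambda\to\infty$, there are integers $m$ and vectors $p\in\C^3$, with $|p|^2\to2/L$, such that, uniformly in $x$,
\begin{equation}\label{shape}
|\lambda-k_m|+|y-p\sin k_mx|+|y'/\lambda-p\cos k_mx|+|Y_\pm\pm ip/2|\le C(\lambda^{-1}+\sqrt\gamma).
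\end{equation}
If in addition $\lambda\sqrt\gamma\to0$, every limit point of $p$ is an eigenvector of $W$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{res} by continuous dependence on the Cauchy data. Suppose that $\lambda\to\infty$, and put $p=y'(0)/\lambda$. By \eqref{res} and Duhamel's formula, $y-p\sin\lambda x$ and $y'/\lambda-p\cos\lambda x$ are $O(\lambda^{-1}+\sqrt\gamma)$. The normalization gives $|p|^2\to2/L$, and $y(L)=0$ gives $\sin\lambda L=O(\lambda^{-1}+\sqrt\gamma)$. This proves \eqref{shape}. Testing \eqref{res} against $\sin k_mx$, we get
\[
(\lambda^2-k_m^2)\int_0^Ly\sin k_mx=\int_0^LVy\sin k_mx+O(\lambda\sqrt\gamma).
\]
The two integrals equal $Lp/2+o(1)$ and $Wp/2+o(1)$, which proves the last assertion.
\end{proof}

Assume further that $a=\theta g_\eps(\cdot-x_0)$ on $I=[x_0,x_0+\eps]$, with $0<\theta\le1$ and $\eps\to0$. Put
\[
D=\Big(\int_0^1g(s)\,|\psi(x_0+\eps s)|^2\,ds\Big)^{1/2},\qquad\tau=\min\{1,\lambda\eps\}.
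\]
Note that $\int_Ia|\psi|\le CD$. We shall use the inequality
\begin{equation}\label{gram}
\int_0^1g(s)\,|A\cos\xi s+B\sin\xi s|^2\,ds\ge c\big(|A|^2+\min\{1,\xi\}^2|B|^2\big),\qquad\xi>0 .
\end{equation}
It holds because the Gram matrix of $\cos\xi s$ and $\sin(\xi s)/\min\{1,\xi\}$ in $L^2(g\,ds)$ is continuous and positive definite, with positive definite limits as $\xi\to0$ and $\xi\to\infty$.

\begin{lemma}\label{Lloc}
In this situation,
\begin{equation}\label{loc1}
|\psi(x_0)|+\tau|\psi'(x_0)|/\lambda\le C(D+\tau\eps).
\end{equation}
If $\lambda\eps\to\infty$, then also
\begin{equation}\label{loc2}
|\mathbf e\cdot Y_\pm|(x_0)+\eps\,|\mathbf e'\cdot Y_\pm|(x_0)\le C(D+\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eig} and \eqref{basic}, $\psi''+\lambda^2\psi=za\psi+O(\lambda)$. The right-hand side has norm at most $C\lambda(D+\eps)$ in $L^1(I)$. Since $|\sin\lambda t|\le\tau$ for $0\le t\le\eps$, Duhamel's formula gives
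\[
\psi(x_0+t)=\psi(x_0)\cos\lambda t+\lambda^{-1}\psi'(x_0)\sin\lambda t+O(\tau(D+\eps)).
\]
Then \eqref{gram} implies \eqref{loc1}.

Suppose that $\lambda\eps\to\infty$. By \eqref{amp}, $Y_\pm$ varies by $O(D+\eps/\lambda)$ on $I$. Hence, at $x=x_0+\eps s$,
\[
\psi(x)=e^{zx}\ell_+(s)+e^{-zx}\ell_-(s)+O(D+\eps^2),\qquad
\ell_\pm(s)=\big(\mathbf e(x_0)+\eps s\,\mathbf e'(x_0)\big)\cdot Y_\pm(x_0).
\]
By the Riemann--Lebesgue lemma, uniformly over affine functions $\ell_\pm$,
\[
\int_0^1g\,|e^{zx}\ell_++e^{-zx}\ell_-|^2=(1+o(1))\int_0^1g\,(|\ell_+|^2+|\ell_-|^2).
\]
This gives \eqref{loc2}.
\end{proof}

\begin{lemma}\label{Lhigh}
If $x_0$ is admissible, $\gamma=o(\eps^2)$ and $D=o(\eps)$, then $\lambda\eps\to\infty$.
\end{lemma}

\begin{proof}
Since $\tau\ge c\eps$, inequality \eqref{loc1} gives $|\psi(x_0)|+|\psi'(x_0)|/\lambda\to0$. If $\lambda$ is bounded along a subsequence, Lemma \ref{Lshape} produces an undamped mode with $\psi(x_0)=\psi'(x_0)=0$, which is excluded. So $\lambda\to\infty$, and \eqref{shape} gives $\mathbf e(x_0)\cdot p\to0$. If $\lambda\eps$ is bounded along a subsequence, then $\lambda\sqrt\gamma\to0$. Some eigenvector of $W$ is then orthogonal to $\mathbf e(x_0)$, which is also excluded.
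\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Let $L$ and $x_0$ be admissible, and let $a=\theta g_\eps(\cdot-x_0)$. We write $x=x_0+\eps s$.

\emph{Upper bound.} For a solution $Y$ of \eqref{pol}, put
\[
F=-\frac{\mathbf e\cdot Y}{\sigma l\eps^2},\qquad H=-\frac{\mathbf e'\cdot Y}{\sigma l\eps},\qquad Z=\mathbf n\cdot Y .
\]
By \eqref{frame}, these functions of $s$ satisfy
\[
F'+\tfrac\theta2gF=H,\qquad H'=Z-\sigma^2\eps^2F,\qquad Z'=-l^2\eps^2H .
\]
Let $(F_*,p_*)$ be the minimizer for $J_\theta$, and take $(F,H,Z)(0)=(F_*(0),p_*,1)$. Then $|Y(0)|\ge1$, and $F=F_*+O(\eps^2)$ uniformly in $\theta$. By \eqref{loss},
\[
1-\|N\|^2\le\sigma^2l^2\theta\eps^4\big(J_\theta+O(\eps^2)\big).
\]
Lemmas \ref{Lspec} and \ref{LJ} give the required upper bound.

\emph{Lower bound.} If it fails, Lemma \ref{Lspec} provides $\eta>0$, sequences $\eps\to0$ and $\theta\to\theta_*\in[0,1]$, and eigenvalues such that
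\begin{equation}\label{contra}
\gamma\le(1-\eta)\,\sigma^2l^2\,\theta J_\theta\,\eps^4/L .
\end{equation}
Here $\gamma=\theta D^2$, so $D=O(\eps^2)$. Lemma \ref{Lhigh} gives $\lambda\eps\to\infty$. Put
\[
F_\pm=\eps^{-2}\,\mathbf e\cdot Y_\pm,\qquad H_\pm=\eps^{-1}\,\mathbf e'\cdot Y_\pm .
\]
From \eqref{amp} and $\mathbf e'\cdot\mathbf e=0$ we obtain, in the variable $s$,
\[
F_\pm'=H_\pm\pm\tfrac\theta2g\,\big(F_\pm+e^{\mp2zx}F_\mp\big)+O\Big(\frac1{\lambda\eps}\Big),\qquad
H_\pm'=\mathbf e''\cdot Y_\pm+O\Big(\frac1\lambda\Big).
\]
The initial values are bounded, by \eqref{loc2}. So $F_\pm$ and $H_\pm$ are uniformly bounded and uniformly Lipschitz, and we may assume that they converge uniformly.

In particular $\mathbf e\cdot Y_\pm$ and $\mathbf e'\cdot Y_\pm$ tend to zero on $I$. By \eqref{shape}, we may then assume that $Y_\pm\to Z_\pm\mathbf n(x_0)$, with constants $Z_\pm$ such that $|Z_\pm|^2=1/(2L)$. By \eqref{frame} and the Riemann--Lebesgue lemma, the limits of $F_\pm$ and $H_\pm$, denoted by the same letters, satisfy
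\[
F_\pm'\mp\tfrac{\theta_*}2gF_\pm=H_\pm(0)-\sigma lZ_\pm s .
\]
Using the Riemann--Lebesgue lemma once more, and then Lemma \ref{LJ}, we find
\[
\lim\frac\gamma{\theta\eps^4}=\int_0^1g\,(|F_+|^2+|F_-|^2)\ge\frac{\sigma^2l^2}{2L}\,(J_{-\theta_*}+J_{\theta_*})=\frac{\sigma^2l^2}L\,J_{\theta_*}.
\]
This contradicts \eqref{contra}.

For the last assertion take $g=1$ and $\theta=a_0\eps$. Then $J_\theta$ tends to $J_0$. This is the squared distance in $L^2(0,1)$ from $s^2/2$ to the affine functions, namely $1/720$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}(ii)]
By part (i) and Theorem \ref{T2}, it suffices to find profiles with $J(g)$ arbitrarily close to $1/32$. Let $g=R/\eta$ on
\[
[0,\eta]\cup[\tfrac12-\tfrac\eta2,\tfrac12+\tfrac\eta2]\cup[1-\eta,1],
\]
and $g=0$ elsewhere. In the limit $\eta\to0$, each layer multiplies $F$ by $e^{-R/2}$. The quadratic polynomial $\int gF^2$ in the variables $F_1=F(0)$ and $p$ tends to
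\[
(1-e^{-R})(F_1^2+F_2^2+F_3^2),\qquad F_2=e^{-R/2}F_1+\tfrac18+\tfrac p2,\quad F_3=e^{-R/2}F_2+\tfrac38+\tfrac p2 .
\]
As $R\to\infty$, this tends to $F_1^2+(\frac18+\frac p2)^2+(\frac38+\frac p2)^2$, whose minimum is $1/32$. Both limits have positive definite quadratic parts, so the minima converge.
\end{proof}

\section{Stability under Dirichlet--Neumann--Neumann conditions}

We first prove two lemmas which hold for both boundary conditions. Assume that $\|a\|_1\le M$; constants may now depend on $M$.

For $\lambda\in\R$, the equation $(i\lambda-\A_j)U=F$ has the form $U'=i\lambda SU+T(x)U-SF$, where $S(v,r)=(r,v)$ and $\|T\|_1\le C$. Since $e^{i\lambda xS}$ is unitary, Gronwall's lemma gives
\begin{equation}\label{gron}
|U(x)|\le C\big(|U(x')|+\|F\|_1\big)\qquad\text{for all }x,x'\in[0,L].
\end{equation}

\begin{lemma}\label{Lpsi}
We have $\min\{\Gamma_j(a),1\}\le C\,\Psi(\A_j)$.
\end{lemma}

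\begin{proof}
Otherwise there are sequences of dampings $a$ and real numbers $\lambda$ such that $R=(i\lambda-\A_j)^{-1}$ satisfies $\|R\|\min\{\Gamma_j(a),1\}\to\infty$. The operator $T=R/\|R\|$ has norm one, and $T+T^*\ge0$ by \eqref{diss}. Its spectral radius is at most $2/(\Gamma_j(a)\|R\|)$, which tends to zero.

Let $X$ be the orthogonal complement of $\{F:(RF)(0)=0\}$. Then $\dim X\le6$, and the norm of $T$ on $X^\perp$ tends to zero by \eqref{gron}. Let $\Pi$ be the orthogonal projection onto a $12$-dimensional space containing $X+TX$. Then $\|T-\Pi T\Pi\|\to0$.

After unitary conjugation and extraction of a subsequence, $T$ converges in norm to $T_\infty\oplus0$. Here $T_\infty$ is a $12\times12$ matrix of norm one with $T_\infty+T_\infty^*\ge0$. A nonzero eigenvalue of $T_\infty$ would be isolated in the spectrum of the limit, and so would be a limit of spectral values of $T$. Hence $T_\infty$ is nilpotent. The nonnegative matrix $T_\infty+T_\infty^*$ then has trace zero and vanishes. So $T_\infty$ is skew-adjoint and nilpotent, hence zero, a contradiction.
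\end{proof}

The next lemma is a duality argument, close to the lower bounds for resolvents in \cite{CPSST}. Recall that $\mathbf e(0)=(0,1,0)$.

\begin{lemma}\label{Ldual}
Let $\lambda\in\R$ and $U=(v,r)\in D(\A_j)$, with $\|U\|=1$. Suppose that $(i\lambda-\A_j^0)U=F+(af\mathbf e(0),0)$, where $f\in L^2$ is a scalar function. Then
\[
\Psi(\A_j)\le2\|F\|+\int_0^La|f-v_2|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $i\lambda$ is not an eigenvalue of $\A_j$. Let $\tilde U=(\tilde v,\tilde r)=(i\lambda-\A_j)^{-1}U$. By \eqref{diss}, $\int a|\tilde v_2|^2\le\|\tilde U\|$. Since $(i\lambda-\A_j)^*U=-F-(a(f-v_2)\mathbf e(0),0)$, we have
\[
1=(\tilde U,(i\lambda-\A_j)^*U)\le\|\tilde U\|\,\|F\|+\Big(\|\tilde U\|\int_0^La|f-v_2|^2\Big)^{1/2}.
\]
It remains to use $\sqrt t\le(1+t)/2$ and $\Psi(\A_j)\le1/\|\tilde U\|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
\emph{The undamped spectrum.} The space $\HH_1$ is the orthogonal sum, over $k=k_m$ with $m\ge0$, of the spaces of states
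\[
v=(\alpha_1\sin kx,\alpha_2\cos kx,\alpha_3\cos kx),\qquad r=(\beta_1\cos kx,\beta_2\sin kx,\beta_3\sin kx).
\]
Each of these spaces is invariant under $\A_1^0$. For $m=0$, the eigenvalues are $0$ and $\pm i\sqrt{4\sigma^2+l^2}$. The corresponding velocities are parallel to $(0,l,-2\sigma)$ and $(0,2\sigma,l)$, respectively. For $m\ge1$, the operator acts as $(\alpha,\beta)\mapsto(-B^T\beta,B\alpha)$, where
\[
B=\begin{pmatrix}k&2\sigma&l\\0&-k&0\\-l&0&-k\end{pmatrix},\qquad
B^TB=\begin{pmatrix}k^2+l^2&2\sigma k&2lk\\2\sigma k&k^2+4\sigma^2&2\sigma l\\2lk&2\sigma l&k^2+l^2\end{pmatrix}.
\]
Since $lL\notin\pi\Z$, we have $\det B=k(k^2-l^2)\ne0$. An eigenvector of $B^TB$ with $\alpha_2=0$ would satisfy $k\alpha_1+l\alpha_3=0$ and $\alpha_1=\pm\alpha_3$, which forces $k=l$. So $\alpha_2\neq0$ for every eigenvector, and the three eigenvalues of $B^TB$ are simple.

As $k\to\infty$, the matrix $(B^TB-k^2)/(2k)$ converges to a matrix with eigenvalues $0,\pm\nu$ and eigenvectors $(0,l,-\sigma)$, $(\pm\nu,\sigma,l)$. The positive frequencies are therefore $k+o(1)$ and $k\pm\nu+o(1)$, and $|\alpha_2|/|\alpha|$ stays bounded below.

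For two different values of $m$, the resultant of the characteristic polynomials of $B^TB$ is a polynomial in $1/L$. It is nonzero for small $L$. We discard its zeros, for all pairs of indices, and the lengths with $2\nu L\in\pi\Z$. For the remaining $L$, the operator $\A_1^0$ has an orthonormal basis of eigenvectors $\Phi_n$ with the following properties:
\begin{itemize}
\item the eigenvalues $i\lambda_n$ are uniformly separated;
\item the $\Phi_n$ are uniformly bounded in $L^\infty$;
\item the component $v_2$ of $\Phi_n$ is $b_n\cos k_{m(n)}x$, with $c\le|b_n|\le C$.
\end{itemize}

\emph{The estimates.} Lemma \ref{Ldual} with $U=\Phi_n$, $F=0$ and $f=0$ gives $\Psi(\A_1)\le C\mu(a)$. The upper bound follows from Lemma \ref{Lpsi}.

Conversely, let $\|U\|=1$, $F=(i\lambda-\A_1)U$ and $\eta=\|F\|$. We claim that $\mu(a)\le C\eta$. Since $\mu(a)\le M$, we may assume $\eta\le1$. By \eqref{diss}, $\int a|v_2|^2\le\eta$. So $G=(i\lambda-\A_1^0)U$ satisfies $\|G\|_1\le C\sqrt\eta$.

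Let $\lambda_n$ be a frequency nearest to $\lambda$, and write $U=t\Phi_n+U^\perp$ with $U^\perp\perp\Phi_n$. Then
\[
\|U^\perp\|^2=\sum_{n'\ne n}\frac{|(G,\Phi_{n'})|^2}{|\lambda-\lambda_{n'}|^2}\le C\eta .
\]
Moreover $(i\lambda-\A_1^0)U^\perp=G-(G,\Phi_n)\Phi_n$ has $L^1$ norm at most $C\sqrt\eta$. By \eqref{gron} with $a=0$, we get $\sup|U^\perp|\le C\sqrt\eta$. Together with $\int a|v_2|^2\le\eta$, this gives $|t|^2\mu(a)\le C\eta$. Since $|t|^2+\|U^\perp\|^2=1$, the claim follows. Thus $\Psi(\A_1)\ge c\mu(a)$, and \eqref{wei} gives the energy estimate.

\emph{Short dampers.} Let $a=g_\eps(\cdot-x_0)$. By \eqref{gram}, for $m\ge0$,
\[
\int_0^La\cos^2k_mx\ge c\big(\cos^2k_mx_0+\min\{1,k_m\eps\}^2\sin^2k_mx_0\big).
\]
Hence $\mu(a)\ge c\eps^2$ and $\mu(a)\ge c\inf_m\cos^2k_mx_0$. On the other hand,
\[
\limsup_{\eps\to0}\mu(a)\le\Big(\int_0^1g\Big)\inf_m\cos^2k_mx_0 .
\]
This infimum is positive exactly when $x_0/L$ is a fraction with odd denominator.
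\end{proof}

\section{Stability of the clamped system with several dampers}

Let $L$ be admissible, $a_j=g_\eps(\cdot-x_j)$ and $a=\sum_ja_j$. Write $\xi_j=x_j/L$, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. Almost every $(x_1,\dots,x_d)$ has the following properties.
\begin{itemize}
\item[(P1)] The $x_j$ are distinct and admissible, and no undamped mode has $\psi(x_1)=\psi(x_2)=0$.
\item[(P2)] Any two or three of the $\mathbf e(x_j)$ are linearly independent, and so are $\mathbf n(x_1)$ and $\mathbf n(x_2)$.
\item[(P3)] For every nonempty $S\subset\{1,\dots,d\}$ and every $\eta>0$, we have $\max_{j\in S}\langle m\xi_j\rangle\ge c_\eta m^{-1/|S|-\eta}$ for all $m\ge1$.
\item[(P4)] For $j\ge2$ and $\eta>0$, we have $\langle m\xi_j\rangle\ge c_\eta m^{-\eta}$ whenever $m$ is the denominator of a continued fraction convergent of $\xi_1$.
\end{itemize}
Indeed, by Lemma \ref{Lgen} and \eqref{frame}, (P1) and (P2) fail only on the zero sets of countably many nonzero analytic functions. Properties (P3) and (P4) follow from the Borel--Cantelli lemma. For (P4), one first fixes $\xi_1$ and uses the geometric growth of the denominators.

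\begin{proof}[\bf Proof of Theorem \ref{T4}]
\emph{Lower bound.} If it fails, there are $\eta_0>0$, a sequence $\eps\to0$, and eigenvalues with $\gamma\le\eps^{2/(d-1)+\eta_0}$. At each damper, $D\le\sqrt\gamma$. By \eqref{loc1}, $\psi(x_j)\to0$ for every $j$. So (P1) and Lemma \ref{Lshape} give $\lambda\to\infty$. We may assume that the vector $p$ in \eqref{shape} converges to some $p_\infty\ne0$.

Let $d=2$. Then $\gamma=o(\eps^2)$, and Lemma \ref{Lhigh} gives $\lambda\eps\to\infty$. By \eqref{loc2} and \eqref{shape}, $p_\infty$ is orthogonal to $\mathbf e(x_j)$ and $\mathbf e'(x_j)$ for $j=1,2$. It is thus parallel to both $\mathbf n(x_1)$ and $\mathbf n(x_2)$, which contradicts (P2).

Let $d\ge3$. By (P2), the set $S=\{j:\mathbf e(x_j)\cdot p_\infty\ne0\}$ has at least $d-2$ elements. For $j\in S$, \eqref{shape} gives $|\psi(x_j)|+|\psi'(x_j)|/\lambda\ge c$. Then \eqref{loc1} yields first $\tau\le C\sqrt\gamma$, and next $|\psi(x_j)|\le C\sqrt\gamma$. Hence
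\begin{equation}\label{nodes}
m\eps\le C\sqrt\gamma,\qquad\max_{j\in S}\langle m\xi_j\rangle\le C(\sqrt\gamma+1/m).
\end{equation}
We claim that $\sqrt\gamma\ge c_\eta m^{-1/(d-2)-\eta}$ for every small $\eta>0$. For $d\ge4$, this follows from (P3) and \eqref{nodes}. For $d=3$, suppose that $m\sqrt\gamma\to0$ along a subsequence. Then $p_\infty$ is an eigenvector of $W$, so $S=\{1,2,3\}$ by admissibility, and \eqref{nodes} contradicts (P3). This proves the claim.

Eliminating $m$ by the first inequality in \eqref{nodes}, we get $\gamma\ge c_\eta\eps^{2/(d-1)+O(\eta)}$. For small $\eta$ this is a contradiction.

\emph{Upper bound for $d=2$.} Solve \eqref{pol} with $Y(0)$ a unit vector orthogonal to $\mathbf e(x_1)$ and $\mathbf e(x_2)$. By Gronwall's lemma, $Y-Y(0)=O(\eps)$. So $\mathbf e\cdot Y=O(\eps)$ on both dampers. Then \eqref{loss} and Lemma \ref{Lspec} give $\Gamma_2(a)\le C\eps^2$.

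\emph{Upper bound for $d\ge3$.} Let $\lambda\ge1$ and $y\in(H^2\cap H^1_0)^3$, with $\|y\|\ge c$, and suppose that
\[
-y''+Vy-\lambda^2y=\varrho+af\mathbf e .
\]
Apply Lemmas \ref{Lpsi} and \ref{Ldual} to the state which has displacement $y/(i\lambda)$ and velocity $y$ in the rotating frame, after normalizing it. We obtain
\begin{equation}\label{quasi}
\min\{\Gamma_2(a),1\}\le C\Big(\frac{\|\varrho\|}\lambda+\int_0^La\Big(\frac{|f|^2}{\lambda^2}+|\mathbf e\cdot y|^2\Big)\Big).
\end{equation}

Put $\delta=\eps^{1/(d-1)}$. By Dirichlet's approximation theorem, there is $m\ge1$ such that
\[
m\le\delta^{-(d-2)},\qquad\langle m\xi_j\rangle\le2\delta\quad(j\le d-2).
\]
When $d=3$, we take for $m$ the largest denominator of a convergent of $\xi_1$ not exceeding $1/\delta$. In all cases $m\eps\le\delta$, and $m\ge\delta^{-(d-2)+o(1)}$ by (P3). Let $p$ be a real unit vector orthogonal to $\mathbf e(x_{d-1})$ and $\mathbf e(x_d)$, and put $y_0=p\sin k_mx$. Then $\mathbf e\cdot y_0=O(\delta)$ on all the dampers.

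If $d\ge4$, take $y=y_0$, $\lambda=k_m$, $\varrho=Vy_0$ and $f=0$. The right-hand side of \eqref{quasi} is at most $C(1/m+\delta^2)\le\delta^{2-o(1)}$, as required.

If $d=3$, the error $1/m$ is too large, and we use the last two dampers to cancel it. For $j=2,3$, put
\[
b_j=\int_0^La_j\,\mathbf e\sin k_mx=\Big(\int_0^1g\Big)\sin(k_mx_j)\,\mathbf e(x_j)+O(\delta).
\]
By (P2) and (P4), the vectors $p,b_2,b_3$ form a basis, and
\[
\int_0^LVp\,\sin^2k_mx=\tfrac L2\,t_1p+t_2b_2+t_3b_3
\]
with real coefficients satisfying $|t_j|\le\delta^{-o(1)}$. The function
\[
h=(t_1-V)y_0+(t_2a_2+t_3a_3)\,\mathbf e
\]
then satisfies $\int_0^Lh\sin k_mx=0$ and $\|h\|_1\le\delta^{-o(1)}$. Consequently,
\[
w(x)=-\frac1{k_m}\int_0^x\sin k_m(x-t)\,h(t)\,dt
\]
vanishes at $0$ and $L$, solves $-w''-k_m^2w=h$, and satisfies $|w|\le\delta^{1-o(1)}$. With $y=y_0+w$ and $\lambda^2=k_m^2+t_1$, we have
\[
-y''+Vy-\lambda^2y=(V-t_1)w+(t_2a_2+t_3a_3)\,\mathbf e .
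\]
Take $\varrho=(V-t_1)w$, and let $f$ equal $0$, $t_2$ and $t_3$ on the three dampers, respectively. Since $\lambda\ge\delta^{-1+o(1)}$, inequality \eqref{quasi} gives $\Gamma_2(a)\le\delta^{2-o(1)}$.
\end{proof}

\end{document}
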